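# Globally Optimal Periodic Patrols for Multi-Agent Persistent Monitoring in Two-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Cassandras compared linear and elliptical trajectories for persistent monitoring in the plane. They then optimized over ellipses numerically, leaving the optimization to decide whether agents share one. We ask which patrol is best among *all* those that repeat with a given period $\tau$, with no restriction on shape, speed profile or sharing. We consider the long-run uncertainty cost in a large homogeneous mission space, with radially decreasing sensors of range $r$. Suppose that $\tau\ge 2\pi r$ and that the sensors can keep up with uncertainty growth along a straight track. We prove that, beyond an explicit team size, the unique optimum places all agents on a single circle, equally spaced and at full speed. The threshold $2\pi r$ is sharp. When uncertainty grows slowly enough, the shared circle is the unique optimum for every team size if $\tau>2\pi r$, whereas each agent must have its own circle if $\tau<2\pi r$. The proof rests on an isoperimetric inequality for saturated sensing, obtained by measuring the flux of area through circles that travel with the agent.

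## I. Introduction

In persistent monitoring, mobile agents repeatedly sense an environment too large to be covered at once. In the model of [2], uncertainty grows at a constant rate at each point, falls in proportion to the detection probability, and cannot become negative. In one dimension, optimal trajectories are described by switching points and waiting times [2].

Lin and Cassandras [1] extended the model to two dimensions. They compared a segment with nearby thin ellipses under a cost per unit covered area, and then optimized one ellipse per agent by a gradient method. They observed that agents may end up sharing an ellipse, and expected ellipses to be suboptimal among general trajectories. Other work retains the ellipses under second-order dynamics [3], optimizes the speed along a prescribed path [4], or treats finitely many targets [5]. The choice between sharing and splitting routes has also been studied for finitely many sites under a latency criterion [6]. To our knowledge, no closed trajectory has been proved globally optimal for a planar continuum of points in this model.

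In this paper we fix the period $\tau$ with which the patrol repeats and optimize everything else. In an unconfined homogeneous environment, we solve this problem in two regimes: large teams, and slow uncertainty growth. In both, every optimal patrol consists of circles. The agents should share one circle or take one each according to whether $\tau$ is above or below $2\pi r$.

Geometrically, we must minimize $\int(u-c)_+$, where $u$ is the arclength measure of a closed curve convolved with the sensing function. Circles are known to optimize many energies that are integrals over *pairs* of points of a curve [7]–[9]. Those proofs use an inequality for mean squared chord lengths. The threshold $c$ couples all points of a sensed arc at once, so our functional is not of that form, and Section VII shows that a segment can beat a circle.

Our reduction to convex curves combines Sallee's theorem [10] with the lifting to four dimensions that Bezdek and Connelly used for unions of disks [11]. Aishwarya and Li [12] proved the corresponding comparison for Gaussian kernels. The main new step is the comparison among convex curves. It uses parallel sets as test regions, in the spirit of [13], and an area-sweeping identity of the type behind the classical formulas of Holditch and Poincaré (see [14] for such formulas). We do not use the comparison result of [1]. Standard facts about convex bodies can be found in [15].

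Section II formulates the problem, and Section III reduces it to convex trajectories. Sections IV and V compare the circle with convex trajectories without and with sharp turns. Section VI proves the main theorems. Section VII gives examples, and Section VIII concludes.

## II. Periodic Monitoring Problem Formulation

Consider $N$ agents with positions $s_n(t)\in\mathbb R^2$ and speeds at most $1$. A point $\omega$ is detected with probability
$$P(\omega,t)=1-\prod_{n=1}^N\big[1-p(\|\omega-s_n(t)\|)\big].$$
Its uncertainty obeys $\dot R=A-BP$, except that $\dot R=0$ when $R=0$ and $A\le BP$. Here $A,B>0$ are constants and $R(\cdot,0)$ is bounded. The cost over a bounded mission space $\Omega$ is
$$J(T)=\int_0^T\!\!\int_\Omega R(\omega,t)\,d\omega\,dt .$$

**Assumption 1.** The function $p:[0,\infty)\to[0,1]$ vanishes on $[r,\infty)$, is $C^1$ on $[0,r]$, and has $p'<0$ on $(0,r)$.

This includes the linear model of [1] and the quadratic model of [5].

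A patrol is *$\tau$-periodic* if $s_n(t+\tau)=s_{\varsigma(n)}(t)$ for some permutation $\varsigma$ of the agents. A cycle of $\varsigma$ of length $k$ is a group of $k$ agents following one closed curve with time lags $\tau$. We call a 1-Lipschitz map $\gamma:\mathbb R/L\mathbb Z\to\mathbb R^2$ a *loop of period $L$*. A patrol thus consists of loops $\gamma_1,\dots,\gamma_m$ whose periods are multiples of $\tau$ and sum to $N\tau$. Loops may cross, pause or retrace themselves.

Write $C_\rho$ for a circle of radius $\rho$ traversed at unit speed. Two patrols are of special interest:

- In the *circular convoy*, all agents are equally spaced on one circle of length $N\tau$.
- In the *split patrol*, each agent has its own circle of length $\tau$, and the $r$-neighborhoods of these circles are disjoint.

**Assumption 2.** Whenever one of these patrols is claimed to be optimal, $\Omega$ is large enough to contain it together with all its sensing disks.

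Set $c=A\tau/B$. The *dose* delivered by a loop, its useful part and its *waste* are
$$u_\gamma(\omega)=\int_0^Lp(\|\omega-\gamma(t)\|)\,dt,\qquad V(\gamma)=\int_{\mathbb R^2}\min(u_\gamma,c),\qquad W(\gamma)=\int_{\mathbb R^2}(u_\gamma-c)_+ .$$
The sum $V(\gamma)+W(\gamma)=L\int_{\mathbb R^2}p(\|\omega\|)\,d\omega$ depends only on the period.

**Lemma II.1.** *For every $\tau$-periodic patrol,*
$$J(T)=\frac{T^2}{2}\Big(A|\Omega|-\frac B\tau\,\mathcal V\Big)+O(T),\qquad \mathcal V:=\int_\Omega\min\Big(c,\int_0^\tau P\,dt\Big)d\omega\le\sum_{j=1}^mV(\gamma_j).$$
*The last inequality is an equality for the split patrol, and also for the circular convoy if $\tau\ge2\pi r$.*

**Proof.** With $X(t)=\int_0^t(A-BP)$, we have
$$R(t)=\max\Big\{R(0)+X(t),\ \max_{0\le v\le t}[X(t)-X(v)]\Big\}.$$
Since $P$ has period $\tau$, it follows that $R(t)=t\frac B\tau(c-\int_0^\tau P)_++O(1)$ uniformly in $\omega$. This gives the expansion.

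The inequality follows from $\int_0^\tau P\le\sum_ju_{\gamma_j}$ and the subadditivity of $\min(c,\cdot)$. It is tight if the sensing disks stay in $\Omega$, no two overlap at any one time, and different loops sense disjoint regions. In the convoy, distinct agents are at distance at least $(N\tau/\pi)\sin(\pi/N)\ge 2\tau/\pi\ge4r$. ∎

We therefore study the problem
$$\mathbf P:\qquad\text{maximize }\mathcal V\text{ over all $\tau$-periodic patrols.}$$
A solution has strictly smaller cost $J(T)$ than any given non-solution for all large $T$.

A straight pass at distance $y$ delivers the dose
$$w(y)=\int_{\mathbb R}p\big(\sqrt{y^2+t^2}\big)dt=\int_0^r2\sqrt{(v^2-y^2)_+}\;|p'(v)|\,dv. \tag{1}$$

**Assumption 3.** $c<w(0)$.

There is then a unique $h\in(0,r)$ with $w(h)=c$. It is the half-width of the strip in which a straight convoy with spacing $\tau$ keeps uncertainty bounded. It does not depend on $N$, and $h\to r$ as $c\to0$.

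## III. Reduction to Convex Trajectories

A *convex loop* is the boundary of a compact convex set $K$, traversed once counterclockwise at unit speed. We allow a doubly traversed segment.

Sallee's theorem [10] (see also [8, Section 5]) states that for every closed unit-speed space curve there is a convex loop of the same length whose corresponding chords are all at least as long. Any loop $\gamma$ lifts to a closed unit-speed space curve: add a third coordinate with derivative $\pm\sqrt{1-\|\dot\gamma\|^2}$, changing the sign once so that it closes. Hence there is a convex loop $\hat\gamma$ of the same period with
$$\Delta(s,t):=\|\hat\gamma(s)-\hat\gamma(t)\|^2-\|\gamma(s)-\gamma(t)\|^2\ge0\quad\text{for all }s,t. \tag{2}$$

**Lemma III.1.** *If (2) holds, then $W(\gamma)\ge W(\hat\gamma)$. The inequality is strict if $\hat\gamma$ is a circle, $u_{\hat\gamma}>c$ on that circle, and $\gamma$ is not congruent to $\hat\gamma$ as a parametrized curve.*

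**Proof.** Let $g$ be smooth, nonincreasing and zero on $[r^2,\infty)$. Let $\Phi$ be smooth and convex with $\Phi(0)=0$. For $\lambda\in[0,\pi/2]$ and $\xi\in\mathbb R^4$, put
$$\Gamma_t=(\cos\lambda\,\hat\gamma(t),\ \sin\lambda\,\gamma(t)),\qquad U(\xi)=\int g(\|\xi-\Gamma_t\|^2)\,dt,\qquad g'_t=g'(\|\xi-\Gamma_t\|^2),$$
and
$$I(\lambda)=\int_{\mathbb R^4}\Phi'(U)\int g'_t\,dt\,d\xi .$$
At $\lambda=0$, write $\xi=(\omega,\zeta)$. The integrand is the derivative of $\Phi(U)$ with respect to $\|\zeta\|^2$. Hence $I(0)=-\pi\int\Phi(u_{\hat\gamma})$, and likewise $I(\pi/2)=-\pi\int\Phi(u_\gamma)$, where the doses use the sensor $g(D^2)$.

We have
$$\partial_\lambda U=-2\!\int g'_s\,(\xi-\Gamma_s)\cdot\partial_\lambda\Gamma_s\,ds,\quad \nabla U=2\!\int g'_t\,(\xi-\Gamma_t)\,dt,\quad \partial_\lambda g'_s=-\nabla g'_s\cdot\partial_\lambda\Gamma_s .$$
Integrating by parts in $\xi$ and then symmetrizing in $s,t$ gives
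$$\begin{aligned}I'(\lambda)&=2\int\Phi''(U)\iint g'_sg'_t\,(\Gamma_s-\Gamma_t)\cdot\partial_\lambda\Gamma_s\,ds\,dt\,d\xi\\&=-\frac{\sin2\lambda}{2}\int\Phi''(U)\iint g'_sg'_t\,\Delta(s,t)\,ds\,dt\,d\xi\ \le\ 0 .\end{aligned} \tag{3}$$
Now take $\Phi(x)=(x-c)_+$ outside a shrinking neighborhood of $c$. Let $g(z)\to p(\sqrt z)$ uniformly, with derivatives converging locally uniformly on $(0,r^2)$ and with $g(D^2)$ uniformly Lipschitz in $D$. The first claim follows.

For the second, suppose that $\Delta$ vanished near the diagonal. Then short arcs of $\gamma$ would be congruent to those of the circle. The congruences would agree on overlaps, so $\gamma$ would be congruent to $\hat\gamma$. Hence some $(s_0,s_0)$ is a limit of pairs with $\Delta>0$.

On the outward normal at $\hat\gamma(s_0)$, choose a closed segment at distances within $(0,r)$ from $\hat\gamma(s_0)$, with $u_{\hat\gamma}>c$ at one end and $u_{\hat\gamma}<c$ at the other. For small $\lambda$, the function $U$ satisfies the same inequalities on all small translates of this segment in $\mathbb R^4$. Along each translate, $\int\Phi''(U)\ge1/\mathrm{Lip}(U)$, and the inner double integral in (3) is bounded below by a positive constant. These bounds are uniform for close enough approximations, so the inequality remains strict in the limit. ∎

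## IV. Circular vs Blunt Trajectories

### A. A flux bound

Let $\gamma$ be a convex loop of length $L$ bounding $K$, with tangent $\mathbf t$ and outer normal $\mathbf n$. Let $K_d$ be the set of points within distance $d$ of $K$, and let $e_\theta=(\cos\theta,\sin\theta)$. Parametrize the front and rear halves of the circle of radius $D$ around the agent by
$$\omega^\pm(t,D,y)=\gamma(t)\pm\sqrt{D^2-y^2}\,\mathbf t(t)+y\,\mathbf n(t),\qquad |y|<D .$$
For a Borel set $E$, put
$$S^\pm(t,D)=\{y:\omega^\pm(t,D,y)\in E\},\qquad \sigma_D(y)=\frac{D}{\sqrt{D^2-y^2}} .$$
Polar coordinates around the agent give
$$\int_Eu_\gamma=\sum_\pm\int_0^rp(D)\int_0^L\!\!\int_{S^\pm}\sigma_D(y)\,dy\,dt\,dD. \tag{4}$$

For fixed $D$, the Lipschitz map $(t,\theta)\mapsto\gamma(t)+De_\theta$ has Jacobian $D|e_\theta\cdot\mathbf t|=|dy/d\theta|$. Thus each half circle sweeps out area at the rate $dy\,dt$. By the area formula, almost every $\omega$ meets the moving circle finitely often, and always transversally. Let $\nu_D(\omega)$ be its number of entries per period, which is also its number of exits. Then
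$$\int_0^L|S^\pm(t,D)|\,dt=\int_E\nu_D . \tag{5}$$

**Lemma IV.1.** *Let $L\ge2\pi r$, and let $E$ lie within distance $d$ of the loop. Let $\mu\ge0$ vanish on $(0,d]$ and satisfy $2\int_0^rp\,\mu\,dD=c$. Then*
$$W(\gamma)\ge\sum_\pm\int_0^rp(D)\int_0^L\!\!\int_{S^\pm}\big[\sigma_D(y)-\mu(D)\big]\,dy\,dt\,dD. \tag{6}$$

**Proof.** If $d<D<r$, no disk of radius $D$ contains the loop, because $L>2\pi D$. Hence $\nu_D\ge1$ almost everywhere on $E$, and (5) gives $\int|S^\pm|dt\ge|E|$. Combine this with (4) and $W(\gamma)\ge\int_Eu_\gamma-c|E|$. ∎

A *sector* of a convex loop is the arc of points having an outer normal in a given closed interval of directions of width $\pi/4$. The loop is *$\epsilon$-blunt* if every sector has length at least $3\epsilon/2$.

For a blunt loop, the moving circle crosses an outer parallel curve at a height whose mean does not depend on the shape of the loop.

**Lemma IV.2.** *Let $\gamma$ be $\epsilon$-blunt and $0<d<D\le d+\epsilon$. For almost every $t$ there are $\beta^\pm(t)\in(-D,D)$ such that $\omega^\pm(t,D,y)\in K_d$ exactly when $y\le\beta^\pm(t)$. Moreover,*
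$$\int_0^L\beta^\pm\,dt=dL-\pi(D^2-d^2). \tag{7}$$

**Proof.** We first show that for $x\in\partial K$ with outer unit normal $\mathbf n$,
$$x-\lambda\mathbf n\in\operatorname{int}K\qquad(0<\lambda\le\epsilon). \tag{8}$$
On each side of $x$, consider the sector whose normals make angles from $\pi/4$ to $\pi/2$ with $\mathbf n$. It descends by at least $3\epsilon/(2\sqrt2)>\epsilon$ in the direction $-\mathbf n$. By bluntness, the far ends of these two sectors lie strictly on opposite sides of the normal line. The triangle they form with $x$ gives (8).

Fix $t$ at which the normal is unique, and let $G(\theta)=\max_{z\in K}(z-\gamma(t))\cdot e_\theta$. For a unit vector $e$,
$$\gamma(t)+De\notin K_d\iff De\cdot e_\theta>d+G(\theta)\ \text{ for some }\theta. \tag{9}$$
Every component of $\Theta=\{G<D-d\}$ contains a local minimum $\theta$ of $G$. There, the one-sided derivatives of $G$ show that $\gamma(t)+G(\theta)e_\theta$ lies on the face of $K$ with normal $e_\theta$. By (8), $G(\theta)=0$, so $e_\theta=\mathbf n(t)$. Thus $\Theta$ is connected.

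Each $\theta\in\Theta$ contributes to (9) an arc of directions containing $e_\theta$. The directions satisfying (9) therefore form a single open arc. It contains $\mathbf n(t)$ and, by (8), avoids a neighborhood of $-\mathbf n(t)$. This gives $\beta^\pm$.

Next let $\omega$ have distance from $K$ in $(d,D)$. Every component of $\{t:\|\omega-\gamma(t)\|<D\}$ contains a local minimum of the distance. At such a boundary point $x$, we have $\omega=x\pm\|\omega-x\|\mathbf n$ for some outer normal $\mathbf n$. The minus sign would put $\omega$ in $K_d$ by (8). Hence $x$ is the unique point of $K$ nearest to $\omega$, and there is only one component. It is not the whole loop, since by (8) the inward normal at $x$ leaves $K$ at distance greater than $D$ from $\omega$.

Thus $\nu_D=1$ almost everywhere on $K_D\setminus K_d$. Applying (5) to the complement of $K_d$ and using Steiner's formula gives
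$$\int_0^L(D-\beta^\pm)\,dt=|K_D\setminus K_d|=(D-d)L+\pi(D^2-d^2),$$
which is (7). ∎

### B. The reference circle

Put $\delta=r-h$ and $\eta=r\delta/\rho$. We consider radii $\rho$ satisfying one of the conditions
$$\text{(a)}\ \ \rho h^2\ge100\,r^3,\qquad\qquad\text{(b)}\ \ \rho\ge r+\delta\ \text{ and }\ h-3\eta\ge r/\sqrt2 . \tag{10}$$
In both cases $\rho>r$, $\eta\le\delta$ and $h>3\eta$. Write $u_\rho(x)$ for the dose of $C_\rho$ at distance $x$ from its center.

**Lemma IV.3.** *Under (10), the set $\{u_\rho\ge c\}$ is an annulus $\rho-h_1\le x\le\rho+h_2$, where*
$$h-\eta\le h_2\le h_1<r,\qquad(\rho-h_1)(\rho+h_2)\ge\rho^2-r^2 .$$

**Proof.** Let $z=h-\eta$. Bounding chords by arcs gives
$$u_\rho(\rho+z)\ge\int_{\mathbb R}p\Big(\sqrt{z^2+(1+z/\rho)t^2}\Big)dt=(1+z/\rho)^{-1/2}w(z).$$
For $h<v<r$ we have $v^2-z^2\ge(1+z/\rho)(v^2-h^2)$, because $h^2-z^2\ge2z\eta\ge(z/\rho)(r^2-h^2)$. By (1), $u_\rho(\rho+z)\ge c$. Since $u_\rho$ decreases strictly to zero on $[\rho,\rho+r]$, it takes the value $c$ there at a unique point $\rho+h_2$, and $h_2\ge z$.

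Next,
$$u_\rho(x)=\int_0^r2\rho\arccos\big(\min\{1,f_v(x)\}\big)\,|p'(v)|\,dv,\qquad f_v(x)=\frac{x^2+\rho^2-v^2}{2\rho x}.$$
For $x<x'$, the inequality $f_v(x)\le f_v(x')$ is equivalent to $xx'\ge\rho^2-v^2$. This has three consequences:

- $u_\rho$ is nondecreasing on $[0,\sqrt{\rho^2-r^2}\,]$.
- $u_\rho\ge c$ on $[\rho-h_2,\rho+h_2]$, since only $v>h_2$ contributes at $\rho+h_2$.
- $u_\rho(x)<c$ if $x(\rho+h_2)\le\rho^2-r^2$.

It remains to check that the first two intervals meet, that is, $(r-h_2)^2\le2(\rho-r)h_2$. Under (a) the right side exceeds $100r^2$. Under (b) the left side is at most $4\delta^2\le2\delta h_2$. ∎

For the circle, $\omega^\pm(t,D,y)$ has squared distance $\rho^2+D^2+2\rho y$ from the center. It lies in the annulus exactly when $-y_1\le y\le y_2$, where
$$y_1(D)=h_1+\frac{D^2-h_1^2}{2\rho},\qquad y_2(D)=h_2-\frac{D^2-h_2^2}{2\rho}.$$
Note that $y_1<D$ exactly when $D>h_1$. Computing the dose on each boundary circle, with $D$ as the variable of integration, gives
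$$2\int_{h_i}^rp(D)\,\sigma_D(y_i)\,dD=c,\qquad i=1,2. \tag{11}$$
For $D\in(h_2,r)$, let $\tilde\sigma_D=\sigma_D$ if $D\le h_1$, and $\tilde\sigma_D=\min\{\sigma_D,\sigma_D(y_1)\}$ otherwise. Define
$$Q_D(\beta)=\int_{y_2}^{\beta}\big[\tilde\sigma_D(y)-\sigma_D(y_2)\big]\,dy .$$

**Lemma IV.4.** *Under (10), $Q_D(\beta)>0$ for every $\beta\in[-D,D]$ other than $y_2$.*

**Proof.** By Lemma IV.3, $r-h_2\le2\delta$, so $y_2\ge h-3\eta>0$. The function $Q_D$ increases strictly on $[-D,-y_2]$, decreases strictly to $0$ on $[-y_2,y_2]$, and then increases strictly. It suffices to show that $Q_D(-D)>0$.

If $\psi=\arcsin(y_2/D)\ge\pi/4$, then
$$Q_D(-D)\ge\int_{-D}^{y_2}[\sigma_D(y_2)-\sigma_D(y)]\,dy=D\Big(\frac{1+\sin\psi}{\cos\psi}-\psi-\frac\pi2\Big)>0. \tag{12}$$
Indeed, the bracket increases with $\psi$ and equals $1+\sqrt2-3\pi/4>0$ at $\pi/4$. This covers case (b).

Suppose now that (a) holds and $y_2<D/\sqrt2$. Then $\eta\le h^2/(100r)$ and $y_2\ge0.97h$. By Lemma IV.3,
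$$2\rho(y_1-y_2)=2D^2+2[\rho^2-(\rho-h_1)(\rho+h_2)]-(h_1+h_2)^2\le4(r^2-h_2^2)\le16r\delta .$$
Hence $y_1-y_2\le8\eta$ and $y_1\le1.083y_2<0.77D$. In particular, $D>h_1$. On $[0,0.77D]$ we have $y/D^2\le\sigma_D'(y)\le4y/D^2$. Therefore
$$Q_D(-D)\ge\int_{-y_2}^{y_2}\frac{y_2^2-y^2}{2D^2}\,dy-D\,\frac{4y_1}{D^2}\,8\eta\ge\Big(\frac23-0.37\Big)\frac{y_2^3}{D^2}>0. \qquad ∎$$

### C. The comparison

**Proposition IV.5.** *Assume (10). Let $\gamma_1,\dots,\gamma_m$ be $(r-h_2)$-blunt convex loops, each of length at least $2\pi r$, with total length $2\pi\rho$. Then*
$$\sum_jW(\gamma_j)\ge W(C_\rho),$$
*with equality only if $m=1$ and $\gamma_1$ is a circle.*

**Proof.** For each loop, apply Lemma IV.1 with
$$E=\{\omega\in K_{h_2}:\operatorname{dist}(\omega,\partial K)\le h_1\},\qquad\mu(D)=\sigma_D(y_1)\mathbf 1_{\{D>h_1\}} .$$
If $D\le h_2$, then $S^\pm=(-D,D)$. If $D>h_2$, take $\beta=\beta^\pm$ from Lemma IV.2 with $d=h_2$. For $D\le h_1$ we have $S^\pm=(-D,\beta]$. For $D>h_1$ we have $S^\pm\subset(-D,\beta]$ and $\tilde\sigma_D\le\mu$. In both cases,
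$$\int_{S^\pm}(\sigma_D-\mu)\ge\int_{-D}^{\beta}(\tilde\sigma_D-\mu)=\int_{-D}^{y_2}(\tilde\sigma_D-\mu)+[\sigma_D(y_2)-\mu](\beta-y_2)+Q_D(\beta).$$
For $C_\rho$, this inequality and (6) are both equalities, and $\beta=y_2$.

Summing (7) over the loops gives $\sum_j\int(\beta_j^\pm-y_2)\,dt=-(m-1)\pi(D^2-h_2^2)$. Consequently,
$$\begin{aligned}\sum_jW(\gamma_j)-W(C_\rho)\ge{}&2\pi(m-1)\int_{h_2}^rp\,[\mu-\sigma_D(y_2)]\,(D^2-h_2^2)\,dD\\&+\sum_{j,\pm}\int_{h_2}^rp\int Q_D(\beta_j^\pm)\,dt\,dD .\end{aligned}$$
By (11), we may replace $D^2-h_2^2$ by $D^2-h_1^2$ in the first integral. That integral is then positive, because $\mu-\sigma_D(y_2)$ has the sign of $D-h_1$. The last sum is nonnegative by Lemma IV.4. This proves the inequality.

Equality forces $m=1$ and $\beta^\pm=y_2$ for almost all $(t,D)$. For almost every $t$, the points $\omega^\pm(t,D,y_2(D))$ then lie on $\partial K_{h_2}$. They fill an arc of radius $\rho+h_2$ centered at $\gamma(t)-\rho\mathbf n(t)$, whose angular width does not depend on $t$. Hence $\partial K$ contains an arc of radius $\rho$ and fixed length with midpoint $\gamma(t)$. These arcs overlap and cover the loop, so the loop is a circle. ∎

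## V. Circular vs Sharply Turning Trajectories

Near a sharp turn, Lemma IV.2 can fail. We show instead that one sharp turn wastes more than all the bending of a large circle. Both are measured against the waste per unit length of a straight track,
$$w_0=\int_{-h}^h[w(y)-c]\,dy .$$
Put $q(D)=\sqrt{(D^2-h^2)_+}$ and $M=\int_h^rp(D)\,D\,q(D)\,dD>0$.

**Lemma V.1.** *If $\rho h^2\ge100r^3$, then $W(C_\rho)\le2\pi\rho\,w_0+13hM/\rho$.*

**Proof.** Let $a_v(\omega)$ be the length of the arc of $C_\rho$ within distance $v$ of $\omega$. The dose is $\int a_v|p'|\,dv$, and $c=\int2q(v)|p'|\,dv$. Hence
$$(u_{C_\rho}-c)_+\le\int_0^r(a_v-2q)_+|p'|\,dv .$$
The quantity $(a_v-2q)_+$ is at most the measure of the times $t$ at which both $C_\rho(t)$ and $C_\rho(t+2q)$ are within $v$ of $\omega$. Let $\Lambda_v(d)$ be the area common to two disks of radius $v$ with centers $d$ apart. Then
$$W(C_\rho)\le2\pi\rho\int_0^r\Lambda_v\big(2\rho\sin(q/\rho)\big)|p'|\,dv,\qquad w_0=\int_0^r\Lambda_v(2q)\,|p'|\,dv .$$
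The two arguments of $\Lambda_v$ differ by at most $q^3/(3\rho^2)$. Between them,
$$|\Lambda_v'(d)|=\sqrt{4v^2-d^2}\le\sqrt{4h^2+4q^4/(3\rho^2)}\le2.01h .$$
Finally, $\int\frac13q^3|p'|\,dv=M$ by integration by parts, and $4.02\pi<13$. ∎

**Proposition V.2.** *Every convex loop of length $L\ge2\pi r$ satisfies $W(\gamma)\ge w_0L$. If it is not $r$-blunt, then*
$$W(\gamma)\ge w_0L+\frac{h^3M}{800\,r^3}.$$

**Proof.** We may assume that the loop is smooth with positive curvature. Indeed, convolving the support function with a positive smooth approximate identity preserves $L$, changes $W$ arbitrarily little, and retains a sector shorter than $3r/2$ if there was one.

Apply Lemma IV.1 with $E$ the $h$-neighborhood of the loop and $\mu(D)=\sigma_D(h)\mathbf 1_{\{D>h\}}$. For $D\le h$ we have $S^\pm=(-D,D)$. For $D>h$, the integrand in (6) is negative exactly on $(-h,h)$. Replacing $S^\pm$ by this interval turns the right side of (6) into $w_0L$. Keeping the contribution of the part of $(0,h)$ that $S^\pm$ misses, we obtain
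$$W(\gamma)\ge w_0L+\sum_\pm\int_h^rp(D)\int_0^L\phi(\ell^\pm)\,dt\,dD, \tag{13}$$
where
$$\ell^\pm=|(0,h)\setminus S^\pm|,\qquad\phi(\ell)=\int_{h-\ell}^h[\sigma_D(h)-\sigma_D(y)]\,dy .$$
The function $\phi$ is nonnegative, increasing and convex on $[0,h]$. The first claim follows.

Now suppose that some sector is shorter than $3r/2$, and fix $D\in(h,r)$.

*Choice of a time window.* Divide the loop into eight consecutive sectors, including the short one. At least one has length at least $\pi r/4$. Going backward from the short sector, we find a sector $[t_1,t_2]$ shorter than $3r/2$ whose predecessor has length at least $\pi r/4$. Let $t_0=t_1-\pi r/4$. Then $t_2-t_0<2.3r$, and the tangent turns by at most $\pi/2$ on $[t_0,t_2]$.

*Points that enter during the window.* Consider the points
$$\omega=\gamma(s)+h\,\mathbf n(s)+z\,\mathbf t(s),\qquad s\in[t_1,t_2],\quad\sqrt{0.7}\,q<z<q .$$
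They lie on disjoint tangent rays of $K_h$ and fill an area $\frac\pi8\cdot0.3q^2>0.117q^2$. Each satisfies $\|\omega-\gamma(s)\|<D$.

The vector $\gamma(s)-\gamma(t_0)$ has nonnegative components along $\mathbf t(s)$ and $\mathbf n(s)$, with sum at least $\pi r/4$. Thus
$$\|\omega-\gamma(t_0)\|^2\ge\pi^2r^2/32+h^2+z^2>D^2 .$$
So almost every such point equals $\omega^+(t,D,y)$ for some $t\in(t_0,s)$. If $\alpha\in(0,\pi/2]$ is the turning from $t$ to $s$, then $y\le h\cos\alpha-z\sin\alpha<h$.

We claim that $\omega^+(t,D,y')\notin K_h$ for all $y'>y$. Write $\mathbf n(t)=e_\theta$, $y=D\cos\varphi$ and $y'=D\cos\varphi'$, with $0<\varphi'<\varphi<\pi$. With $G$ as in (9), we have $D\cos(\varphi-\alpha)=h+G(\theta+\alpha)$. There are two cases.

- If $\varphi'\ge\alpha$, then (9) holds with the direction $\theta+\alpha$.
- If $\varphi'<\alpha$, then (9) holds with the direction $\theta+\varphi'$. Indeed, $G$ increases strictly on $[\theta,\theta+\pi/2]$, so $G(\theta+\varphi')<G(\theta+\alpha)\le D-h$.

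*The resulting waste.* Let $\beta(t)=\sup\{y:\omega^+(t,D,y)\in K_h\}$, with value $-D$ if the set is empty. The points above enter at heights in $[\beta(t),h)$. Since area is swept at the rate $dy\,dt$,
$$\int_{t_0}^{t_2}(h-\beta)_+\,dt\ge0.117q^2 .$$
Also $\ell^+\ge\min\{h,(h-\beta)_+\}\ge\frac h{D+h}(h-\beta)_+$. The mean of $\ell^+$ over $[t_0,t_0+2.3r]$ is therefore at least
$$\bar\ell=\frac{h(D-h)}{20r}\le\frac{\min(h,D-h)}{20}.$$
On $[h-\bar\ell,h]$ we have $\sigma_D'\ge0.95\cdot1.05^{-3/2}Dh/q^3\ge0.88Dh/q^3$. Jensen's inequality gives
$$\int_0^L\phi(\ell^+)\,dt\ge2.3r\cdot0.44\,\frac{Dh\,\bar\ell^{\,2}}{q^3}\ge\frac{Dqh^3}{400\,r(D+h)^2}\ge\frac{Dqh^3}{1600\,r^3}.$$
Reflecting the loop and reversing time gives the same bound for $\ell^-$. Substituting both into (13) completes the proof. ∎

## VI. Globally Optimal Patrols

We now combine the two comparisons. Assumptions 1–3 remain in force.

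**Theorem VI.1 (large teams).** *If*
$$\tau\ge2\pi r\qquad\text{and}\qquad N\tau\ge10^5\,r^3/h^2,$$
*then the circular convoy solves $\mathbf P$, and every solution is a circular convoy.*

**Proof.** Let $\rho=N\tau/2\pi$, so that $\rho h^2>15000r^3$. Take any patrol, with loops $\gamma_j$, and let $\hat\gamma_j$ be convex loops satisfying (2). Each has length at least $2\pi r$.

If some $\hat\gamma_j$ is not $r$-blunt, then Proposition V.2 and Lemma V.1 give
$$\sum_jW(\hat\gamma_j)-W(C_\rho)\ge hM\Big(\frac{h^2}{800r^3}-\frac{13}\rho\Big)>0 .$$
Otherwise Proposition IV.5 applies. In either case, Lemma III.1 gives $\sum_jW(\gamma_j)\ge W(C_\rho)$.

Equality requires $m=1$ and $\hat\gamma_1$ to be a circle. Since $h_2>0$, the dose on that circle exceeds $c$. The strict part of Lemma III.1 then shows that $\gamma_1$ is itself a unit-speed circle. As the total of $V+W$ is fixed, Lemma II.1 completes the proof. ∎

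The next result removes the condition on $N$ when $A/B$ is small. It also shows that the threshold $2\pi r$ cannot be lowered.

**Theorem VI.2 (sharing or splitting).** *For each $\tau\ne2\pi r$ there is $c_0>0$, depending only on $p$ and $\tau$, such that the following hold for all $N\ge1$ whenever $A\tau/B<c_0$.*

*(i) If $\tau>2\pi r$, the circular convoy solves $\mathbf P$, and every solution is a circular convoy.*

*(ii) If $\tau<2\pi r$, the split patrol solves $\mathbf P$, and in every solution each agent traverses a circle of length $\tau$ at unit speed.*

**Proof.** Let $\mathcal A(\gamma)$ be the area of the closed $r$-neighborhood of a convex loop of length $L$. The part outside $K$ has area $Lr+\pi r^2$. The part inside has area $\int_0^r\operatorname{per}(K_{-x})\,dx$, where $K_{-x}$ is the inner parallel body. Since $(K_{-x})_x\subset K$, we have $\operatorname{per}(K_{-x})\le(L-2\pi x)_+$. This gives the classical tube bound
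$$\mathcal A(\gamma)\le f(L):=\begin{cases}\pi(r+L/2\pi)^2,&L\le2\pi r,\\2rL,&L\ge2\pi r.\end{cases}$$
Equality holds for the circle. The inequality is strict if $K$ has a corner, because the inclusion is then proper. Moreover,
$$V(\gamma)\le c\,\mathcal A(\gamma),\qquad V(C_{L/2\pi})/c\to f(L)\quad\text{as }c\to0. \tag{14}$$

For each $L$ there are $\epsilon,\kappa>0$ such that every convex loop of length $L$ that is not $\epsilon$-blunt satisfies
$$\mathcal A(\gamma)\le f(L)-\kappa. \tag{15}$$
Otherwise, Blaschke's selection theorem would give a limit loop of length $L$ with $\mathcal A\ge f(L)$, whose length measure vanishes on an open interval of normal directions. Such a loop has a corner, a contradiction.

*(i)* For small $c$ we have $h\ge r/2$, so Theorem VI.1 leaves only a fixed finite set of values of $N$. Choose $\epsilon,\kappa$ valid for the finitely many loop lengths that can then occur. For each remaining $N$, the radius $\rho=N\tau/2\pi$ exceeds $r$. As $c\to0$ we have $\delta\to0$, so eventually (10b) holds and $r-h_2\le2\delta\le\epsilon$.

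If all the $\hat\gamma_j$ are $\epsilon$-blunt, Proposition IV.5 applies. Otherwise, for small $c$, (14) and (15) give
$$\sum_jV(\hat\gamma_j)\le c\,(2rN\tau-\kappa)<V(C_\rho).$$
We conclude as in Theorem VI.1.

*(ii)* Let $\rho=\tau/2\pi<r$. The ratio $f(L)/L$ is nonincreasing, and it decreases strictly up to $2\pi r$. By (14), for small $c$ and all $k\ge2$, every convex loop of length $k\tau$ satisfies
$$V(\hat\gamma)\le ck\,f(2\tau)/2<kV(C_\rho).$$
By (14) and (15), a convex loop of length $\tau$ that is not $\epsilon$-blunt is also strictly worse than $C_\rho$ for small $c$.

It remains to treat $\epsilon$-blunt loops of length $\tau$. Since $\rho<r$, the dose $u_\rho$ is positive on $[0,\rho]$. For small $c$, the set $\{u_\rho\ge c\}$ is therefore a disk of radius $\rho+h_2$, with $h_2\to r$. Eventually $r-h_2\le\epsilon$, and $y_2(D)\ge D/\sqrt2$ on $(h_2,r)$. Then (12) gives $Q_D\ge0$ with $\tilde\sigma_D=\sigma_D$, while (7) shows that $\beta^\pm$ has mean $y_2$.

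By (4), $\int_{K_{h_2}}u_{\hat\gamma}$ is thus at least its value for the circle. Steiner's formula now gives
$$W(\hat\gamma)\ge\int_{K_{h_2}}(u_{\hat\gamma}-c)\ge W(C_\rho)+c\,(\pi\rho^2-|K|).$$
By the isoperimetric inequality, the last term is positive unless $\hat\gamma$ is a circle. Lemmas III.1 and II.1 complete the proof. ∎

**Remark 1.** Assumption 3 is needed for uniqueness. An arc of $C_\rho$ inside a disk of radius $v<\rho$ has length at most $2\rho\arcsin(v/\rho)$. If $c>w(0)$, large circles and all nearby loops therefore have zero waste. For $\tau\ge2\pi r$ and large $N$, the convoy is then one of many optimal patrols.

## VII. Numerical Examples

For the linear sensor $p(D)=1-D/r$,
$$w(y)=\sqrt{r^2-y^2}-\frac{y^2}r\operatorname{arccosh}\frac ry .$$
Take the values $r=4$, $A=0.2$ and $B=6$ used in [1], so that the threshold period is $8\pi\approx25.1$. For $\tau=26$ we obtain $c=13/15$ and $2.99<h<3$.

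The constant in Theorem VI.1 has not been optimized, and here it requires about $2.8\times10^4$ agents. It is this large because of the estimate for sharp turns. Condition (10b) already holds for $N\ge19$, with $r-h_2<1.07$. By Proposition IV.5, a circular convoy of 19 or more agents strictly outperforms every other patrol of period 26 made of convex loops with turning radius at least $2.1$. This includes all such assignments of agents to unit-speed ellipses, shared or not.

Some restriction on the parameters is necessary even for one agent. Let $4r<c<\tau<2\pi r$, and choose any sensor with $p(\tau/2\pi)>c/\tau$. The circle of length $\tau$ delivers a dose greater than $c$ near its center, so its waste is positive. A segment traversed back and forth at unit speed delivers at most $4r<c$ everywhere, so its waste is zero. In this case the linear trajectory is strictly better than the circle.

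## VIII. Conclusion

We have determined the globally optimal periodic patrols in a large homogeneous planar mission space, for large teams with $\tau\ge2\pi r$ and for slow uncertainty growth with $\tau\ne2\pi r$. In these regimes nothing is lost by restricting attention to ellipses as in [1], and the optimal ellipses are circles. Whether the agents should share a circle is decided by comparing the period with the circumference of the sensing disk.

Our results concern the leading term of the cost as $T\to\infty$. They do not cover confining boundaries or nonuniform growth rates. It remains open whether the circular convoy is optimal for every $N$ and every $A/B$ when $\tau\ge2\pi r$.

## References

[1] X. Lin and C. G. Cassandras, "An optimal control approach to the multi-agent persistent monitoring problem in two-dimensional spaces," *IEEE Trans. Autom. Control*, vol. 60, pp. 1659–1664, 2015; arXiv:1308.0345.

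[2] C. G. Cassandras, X. Lin, and X. Ding, "An optimal control approach to the multi-agent persistent monitoring problem," *IEEE Trans. Autom. Control*, vol. 58, pp. 947–961, 2013.

[3] Y.-W. Wang, M.-J. Zhao, W. Yang, N. Zhou, and C. G. Cassandras, "Collision-free trajectory design for 2D persistent monitoring using second-order agents," arXiv:1911.04297.

[4] S. L. Smith, M. Schwager, and D. Rus, "Persistent robotic tasks: Monitoring and sweeping in changing environments," *IEEE Trans. Robot.*, vol. 28, pp. 410–426, 2012.

[5] J. Hall, L. E. Beaver, C. G. Cassandras, and S. B. Andersson, "A bilevel optimization scheme for persistent monitoring," arXiv:2304.03667.

[6] P. Afshani et al., "On cyclic solutions to the min-max latency multi-robot patrolling problem," in *Proc. Symp. Computational Geometry*, 2022.

[7] G. Lükő, "On the mean length of the chords of a closed curve," *Israel J. Math.*, vol. 4, pp. 23–32, 1966.

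[8] A. Abrams, J. Cantarella, J. H. G. Fu, M. Ghomi, and R. Howard, "Circles minimize most knot energies," *Topology*, vol. 42, pp. 381–394, 2003.

[9] P. Exner, E. M. Harrell, and M. Loss, "Inequalities for means of chords, with application to isoperimetric problems," arXiv:math-ph/0508060.

[10] G. T. Sallee, "Stretching chords of space curves," *Geom. Dedicata*, vol. 2, pp. 311–315, 1973.

[11] K. Bezdek and R. Connelly, "Pushing disks apart—the Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.*, vol. 553, pp. 221–236, 2002.

[12] G. Aishwarya and D. Li, "Gaussian convolution, internal energies, and the Kneser–Poulsen conjecture," arXiv:2609.07041.

[13] L. E. Payne and H. F. Weinberger, "Some isoperimetric inequalities for membrane frequencies and torsional rigidity," *J. Math. Anal. Appl.*, vol. 2, pp. 210–216, 1961.

[14] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

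[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.
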